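# Kernel Fisher's Quadratic Discriminant Analysis Is Bayes Consistent Only for Barely Continuous Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel Fisher's quadratic discriminant analysis (KFQDA) fits one Gaussian law to each group of kernel data. Huang, Hwang and Lin (2005) derived it as a Bayes classifier under a Gaussian assumption, and supported the assumption by showing that random projections of kernel data are nearly normal. We ask whether the quadratic rule, run on these same projections, approaches the true Bayes classifier as the number of projections grows.

For a broad class of translation-invariant kernels we give a necessary and sufficient condition. With equal priors, the rule is Bayes consistent for all bounded densities if and only if $l\lambda_l$ is slowly varying, where $\lambda_l$ are the eigenvalues of the kernel. Such kernels exist, but none is Hölder continuous. For Matérn and periodized Gaussian kernels the decision function converges instead to the scoring rule of a Rényi or Burg entropy, and the error can be nearly one half when the Bayes error is nearly zero. For the consistent kernels, an explicit rescaling recovers the true posterior probabilities under arbitrary priors. The ridge and principal component versions of KFQDA are inconsistent for every kernel in the class.

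*Key words and phrases:* Bayes classifier, kernel Fisher's discriminant analysis, random projection, regular variation, Rényi entropy, Szegő limit theorem.

## 1 Introduction

In discriminant analysis an input $x$ is to be assigned to one of $k$ populations with densities $f_1,\dots,f_k$ and prior probabilities $q_1,\dots,q_k>0$. The error is smallest for the Bayes classifier, which maximizes $q_if_i(x)$. The classical quadratic rule replaces each $f_i$ by the normal density with the same mean and covariance. Huang, Hwang and Lin (2005) proposed to make this replacement after mapping the data into a reproducing kernel Hilbert space (RKHS), and called the method KFQDA; see also Pękalska and Haasdonk (2009). Their justification has two parts. The method is a Bayes classifier if the mapped populations are Gaussian, and projections of the mapped data along random directions are approximately Gaussian when the window is narrow.

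These two statements do not say how the method classifies the original populations. Its decision function is a Mahalanobis distance plus a log-determinant, and earlier work describes some of the ingredients. Pauwels, Bach and Vert (2018) showed that, for Sobolev-type kernels, the uncentered ridge Mahalanobis distance is asymptotically a power of the density. Lasserre (2022) classified with its polynomial analogue and proved correctness for populations with disjoint supports. Neither involves a determinant. Santoro, Waghmare and Panaretos (2025) proved that the Gaussian measures fitted to distinct nonatomic populations are mutually singular, and Santoro and Panaretos (2025) showed that their regularized Kullback–Leibler divergence tends to infinity. These results do not determine the decision at a given input. Bach (2022) related kernel covariance operators to Shannon entropy through the von Neumann entropy, which is a different functional. To our knowledge, the limit of the complete quadratic rule for overlapping populations has not been determined.

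In this article we find that limit and characterize the kernels for which it is the Bayes classifier. Each of the two terms of the decision function contains a global functional of the density. The two functionals cancel exactly when the eigenvalues of the kernel decay like $1/l$, up to a slowly varying factor. This is the borderline of summability, so the consistent kernels lie at the rough extreme of the continuous ones.

Two known ideas enter the proofs. One is that a random projection acts like a ridge penalty (Dereziński, Liang, Liao and Mahoney, 2020; Jacot *et al.*, 2020; LeJeune *et al.*, 2022). The other is Szegő-type localization of integral operators (Widom, 1963; Pauwels *et al.*, 2018). For the borderline kernels the leading terms of these approximations carry no information about the population, so we prove versions that are accurate to the next order.

Section 2 reviews the method, and Section 3 describes the kernels. Section 4 states the results. The proofs are collected in the Appendix.

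## 2 Review: KFQDA and random projections

Let $\mathcal X=\mathbb R^p/\mathbb Z^p$ with Lebesgue measure; bounded subsets of $\mathbb R^p$ are discussed in Remark 1. Let $\mathcal F$ be the set of bounded densities on $\mathcal X$, and $\mathcal F_+$ the subset of those bounded away from zero. The uniform density is denoted by $\mathbf 1$.

For a kernel $\kappa$ with RKHS $\mathcal H_\kappa$, the Aronszajn map is $\Gamma(x)=\kappa(x,\cdot)$. If $X$ has density $f$, we write $\bar\Gamma_f$ and $\Lambda_f$ for the mean and the covariance operator of $\Gamma(X)$.

The random directions of Huang *et al.* (2005, Section 6.3) are independent centered Gaussian processes $h_1,h_2,\dots$ with covariance $\kappa$. Formally, each is an isonormal process on $\mathcal H_\kappa$ with $\langle h_i,\Gamma(x)\rangle=h_i(x)$, and we take jointly measurable versions. Projection along $m$ directions gives
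$$Z(x)=(h_1(x),\dots,h_m(x))'.$$
Given the directions, let $\bar Z_f$ and $M_f$ be the mean and covariance matrix of $Z(X)$. Define
$$D_f(x)=(Z(x)-\bar Z_f)'M_f^{-1}(Z(x)-\bar Z_f),\qquad S_f(x)=D_f(x)+\log|M_f|. \tag{1}$$
KFQDA assigns $x$ to a group that minimizes
$$S_{f_i}(x)-2\log q_i. \tag{2}$$
This is the rule obtained from unlimited training data. Finite samples are treated in Section 4.3.

**Definition 1 (Bayes consistency)** *A sequence of rules is Bayes consistent for given populations if its probability of misclassification, averaged over the random directions and any training data, tends to that of the Bayes classifier.*

Two other ways of regularizing are considered in Section 4.4. The *PCA approach* replaces $Z$ by the leading principal components of the pooled kernel data. The *ridge approach* replaces $S_f(x)$ by $\beta_{f,r}(x)+H_f(r)$, where $r>0$ and
$$\beta_{f,r}(x)=\langle\Gamma(x)-\bar\Gamma_f,(\Lambda_f+r)^{-1}(\Gamma(x)-\bar\Gamma_f)\rangle,\qquad H_f(r)=\log\det(I+\Lambda_f/r). \tag{3}$$

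## 3 Kernels and their order

We consider kernels
$$\kappa(x,u)=\sum_{j\in\mathbb Z^p}a_je^{2\pi i j'(x-u)},\qquad a_j=a_{-j}>0,\quad \sum_ja_j<\infty .$$
The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the $a_j$ in decreasing order. Put $J_s=\{j:a_j>s\}$.

**Definition 2 (regular kernel)** *The kernel is regular if $|J_s\triangle(J_s+e)|/|J_s|\to0$ as $s\to0$, for every $e\in\mathbb Z^p$.*

This restricts the shape of the sets $J_s$ and not their growth. It holds whenever $a_j$ is a nonincreasing function of $\|j\|$. It also holds when $a_j$ is asymptotic to a regularly varying function of $\|j\|$, since $J_s$ then lies between two balls whose radii have ratio tending to one.

**Definition 3 (order)** *The kernel has order $\alpha\in[0,1]$ if $|J_{s/t}|/|J_s|\to t^\alpha$ as $s\to0$, for every $t>0$.*

For $\alpha>0$ this means that $l^{1/\alpha}\lambda_l$ is slowly varying. Exponents above one are excluded by summability. A regular kernel need not have an order.

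The scale of the decision function is described by
$$N(r)=\sum_l\frac{\lambda_l}{\lambda_l+r},\qquad c(r)=\sum_l\Big(\frac{\lambda_l}{\lambda_l+r}\Big)^2,\qquad c_m=c(r_m)\ \text{ where }N(r_m)=m. \tag{4}$$
The number $c_m$ depends only on the kernel and on $m$.

**Example 1** The periodized Gaussian kernel, $a_j=\exp(-2\pi^2\sigma^2\|j\|^2)$, has order 0.

**Example 2** The Matérn kernel, $a_j=(1+\sigma^2\|j\|^2)^{-\gamma-p/2}$ with $\gamma>0$, has order $p/(p+2\gamma)$. The Laplace kernel is the case $\gamma=1/2$.

**Example 3** The kernel with $a_j=(2+\|j\|^2)^{-p/2}\{\log(2+\|j\|^2)\}^{-\gamma}$, where $\gamma>1$, is continuous and has order 1.

**Remark 1 (Euclidean inputs)** *Let $\kappa_o(x-u)$ be a kernel on $\mathbb R^p$ whose spectral density $\hat\kappa_o$ is given by the formula of Example 2 or 3. On any bounded set, after a change of scale, it coincides with a regular kernel of the same order. Thus Theorems 1 and 5(2) and Corollary 2 below also cover these kernels, for bounded densities of compact support.*

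## 4 Theory of KFQDA

Below, convergence *in measure* refers to the product of the law of the directions and Lebesgue measure on $\mathcal X$.

### 4.1 The limiting decision function

With $I_f=\int f^\alpha$, define
$$T_\alpha(f,x)=\begin{cases}\dfrac1{f(x)}-1+\displaystyle\int\log f,&\alpha=0,\\[2mm] \dfrac1{1-\alpha}\Big\{\dfrac{f(x)^{\alpha-1}}{I_f}-1+\dfrac{\log I_f}{\alpha}\Big\},&0<\alpha<1,\\[2mm] -\log f(x),&\alpha=1.\end{cases}$$

**Theorem 1 (Limiting decision function)** *Let $\kappa$ be regular of order $\alpha$. Let $f\in\mathcal F$, with $f\in\mathcal F_+$ if $\alpha=0$. There are constants $b_m$, not depending on $f$, such that*
$$E\int\Big|\frac{S_f(x)-b_m}{c_m}-T_\alpha(f,x)\Big|f(x)\,dx\to0\qquad(m\to\infty).$$
*On the set $\{f=0\}$, $(S_f-b_m)/c_m\to+\infty$ in measure.*

The expected score $\int T_\alpha(f,\cdot)f$ is Burg's entropy $\int\log f$ for $\alpha=0$. It is $1/\alpha$ times the Rényi entropy of order $\alpha$ for $0<\alpha<1$, and Shannon's entropy for $\alpha=1$. For $\alpha<1$ the score at $x$ depends on the values of $f$ far from $x$, and this can ruin the classifier.

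**Corollary 2** *Let $\kappa$ be regular of order $\alpha<1$, and let $0<\epsilon<1$. There are $f_1,f_2\in\mathcal F_+$ such that, with equal priors, the Bayes error is at most $\epsilon$, while the error of rule (2) has lower limit at least $(1-\epsilon)/2$.*

**Remark 2 (shrinking windows)** *For the kernel of Example 1, Theorem 1 and Corollary 2 remain true, with $\alpha=0$, if the window $\sigma=\sigma_m\le1$ varies so that $m\sigma_m^p\to\infty$.*

### 4.2 Bayes consistency

Our main result does not assume that the kernel has an order.

**Theorem 3 (Consistent kernels)** *For a regular kernel the following are equivalent.*

*(1) The kernel has order one, that is, $l\lambda_l$ is slowly varying.*

*(2) With equal priors, rule (2) is Bayes consistent for every $k$ and all $f_1,\dots,f_k\in\mathcal F$.*

*(3) With equal priors, rule (2) is Bayes consistent for every pair $(\mathbf 1,f)$ with $f\in\mathcal F_+$.*

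**Corollary 4** *If a regular kernel is Hölder continuous with any positive exponent, then rule (2) is inconsistent for some pair of equally likely populations in $\mathcal F_+$.*

There is an informal explanation. The function $S_f$ is the proper scoring rule of Dawid and Sebastiani (1999). Consistency asks its limit to depend on $f$ only through $f(x)$, and the logarithmic score is essentially the only proper score of that kind (Bernardo, 1979).

**Remark 3 (kernel Mahalanobis)** *Huang et al. (2005, Remark 1) suggest omitting the determinant. The proof of Theorem 1 shows that $(D_f-m)/c_m$ tends to $1/f-1$ at order zero, and to $-\log f+\int f\log f$ at order one. With equal priors and densities in $\mathcal F_+$, the omission therefore restores consistency at order zero and destroys it at order one.*

**Remark 4 (divergences)** *The Kullback–Leibler divergence between the normal laws fitted to $f$ and $g$ is $\frac12\int(S_g-S_f)f$. For a regular kernel of order one, $f\in\mathcal F$ and $g\in\mathcal F_+$, Theorem 1 shows that it equals $\frac12c_m\{\int f\log(f/g)+o(1)\}$. The Gaussian fit thus multiplies the true divergence by a known factor.*

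### 4.3 Prior probabilities and training data

The factor $c_m$ overwhelms the prior term in (2), but this is easily corrected. Given $n$ iid labelled observations, let $\hat S_i$ be (1) computed from the sample mean and the maximum likelihood covariance of group $i$. Let $\hat q_i$ be the sample proportion of that group.

**Theorem 5 (Unequal priors)**

*(1) If $k=2$ and $q_1\ne q_2$, then for every regular kernel rule (2) is inconsistent for some pair in $\mathcal F_+$.*

*(2) Let $\kappa$ be regular of order one. Let $m=m_n\to\infty$ with $m_n\le n^{1-\delta}$ for some $\delta\in(0,1)$. For any priors, any $f_1,\dots,f_k\in\mathcal F$ and an independent test input $X$,*
$$\frac{\hat q_i\exp\{-\hat S_i(X)/c_m\}}{\sum_{i'}\hat q_{i'}\exp\{-\hat S_{i'}(X)/c_m\}}\ \to\ \frac{q_if_i(X)}{\sum_{i'}q_{i'}f_{i'}(X)}\quad\text{in probability}.$$
*In particular, minimizing $\hat S_i(x)-c_m\log\hat q_i$ is Bayes consistent.*

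### 4.4 The ridge and PCA approaches

A random projection behaves like a ridge whose size is chosen separately for each group. With a common ridge, or with principal components, the cancellation behind Theorem 3 is lost.

**Theorem 6 (Other regularizations)** *Let $\kappa$ be any regular kernel, and take two groups with equal priors.*

*(1) For some pair in $\mathcal F_+$, the ridge approach is inconsistent along every sequence $r\to0$.*

*(2) For some pair in $\mathcal F_+$, the PCA approach is inconsistent as the number of components tends to infinity.*

**Remark 5 (scope)** *The negative results concern rules built from exact means and covariances, so they are not caused by estimation error. We give no convergence rate in the positive results. Kernels that are not translation invariant, and the random subset approach of Huang et al. (2005), are not treated.*

## Appendix

The letter $C$ denotes a constant that may change from line to line.

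### Reduction of random projections to a ridge

In Lemmas 1 and 2, the numbers $\nu_l\ge0$ are summable and infinitely many of them are positive. The vectors $g_l$ are independent $N(0,I_m)$ with $m\ge2$, and $M=\sum_l\nu_lg_lg_l'$. The constants are absolute.

**Lemma 1** *Let $\Psi=\min_{r>0}\{\sum_l\log(1+\nu_l/r)+m\log r\}$. Then $E\big|\log|M|-\log m!-\Psi\big|\le C\log m$.*

**Proof:** For a set $A$ of $m$ indices, let $\nu_A=\prod_{l\in A}\nu_l$ and let $G_A$ have columns $g_l$, $l\in A$. Put $e_m=\sum_A\nu_A$. By the Cauchy–Binet formula, $|M|=\sum_A\nu_A|G_A|^2$. Each $|G_A|^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi_m^2$. Hence $V=|M|/(m!\,e_m)$ has mean one, and concavity of the logarithm gives
$$E\log V\ge\sum_{i\le m}E\log(\chi_i^2/i)\ge-\sum_{i\le m}2/i.$$
Since $E(\log V)_+\le1$, it follows that $E|\log V|\le C\log m$.

The minimum defining $\Psi$ is attained where $\sum_l\nu_l/(\nu_l+r)=m$. At this $r$ we have $e_me^{-\Psi}=P(B=m)$, where $B$ is a sum of independent Bernoulli variables with means $\nu_l/(\nu_l+r)$. If the mean of a finite Bernoulli sum is an integer, it is a mode (Darroch, 1964). This extends to $B$ by replacing a remote tail with one Bernoulli variable of the same mean and passing to the limit. As $\operatorname{var}B\le m$, Chebyshev's inequality gives $P(B=m)\ge\frac34(4\sqrt m+1)^{-1}$. Thus $|\log e_m-\Psi|\le C\log m$. □

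**Lemma 2** *Let $r$ solve $\sum_l\nu_l/(\nu_l+r)=m-m^{7/8}$. For $v\in\ell^2$, put $z=\sum_lv_lg_l$ and $\beta=\sum_lv_l^2/(\nu_l+r)$. Then $E(\beta-z'M^{-1}z)_+\le Cm^{-1/8}\beta$.*

**Proof:** By scaling we may take $r=1$. Put $\epsilon=m^{-1/8}$ and $W=(M+\epsilon mI)^{-1}$. Since $W\le M^{-1}$, it suffices to prove $E|z'Wz-\beta|\le C\epsilon\beta$. By continuity we may assume that $v$ has finite support.

Let $W_l$ and $W_{ll'}$ be defined like $W$, with the indicated terms deleted from $M$. All these matrices have norm at most $\epsilon^7$ and squared Hilbert–Schmidt norm at most $\epsilon^6$. Put $\theta_l=g_l'W_lg_l$ and $\tau=\operatorname{tr}W$. Given $W_l$, the variable $\theta_l$ has mean $\operatorname{tr}W_l$ and variance at most $2\epsilon^6$. Also $0\le\operatorname{tr}W_l-\tau\le\epsilon^7$, because $W_l-W$ is nonnegative of rank at most one. So $\|\theta_l-\tau\|_2\le3\epsilon^3$, where $\|\cdot\|_2$ is the root mean square.

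Let $B_{ll'}=g_l'Wg_{l'}$. Then $B_{ll}=\theta_l/(1+\nu_l\theta_l)$, so
$$B_{ll}-\frac1{1+\nu_l}=\frac{\theta_l-1}{(1+\nu_l)(1+\nu_l\theta_l)}. \tag{5}$$
Subtract the identity $m=\sum\nu_l/(1+\nu_l)+\epsilon m$ from the identity $m=\sum\nu_lB_{ll}+\epsilon m\tau$. With $w_l=\nu_l/\{(1+\nu_l)(1+\nu_l\theta_l)\}$, this gives
$$(\tau-1)\Big(\epsilon m+\sum w_l\Big)=-\sum w_l(\theta_l-\tau).$$
Since $0\le w_l\le\nu_l/(1+\nu_l)$, we obtain $\|\tau-1\|_2\le3\epsilon^2$, and hence $\|\theta_l-1\|_2\le6\epsilon^2$. Put $\Delta=\sum_lv_l^2|B_{ll}-(1+\nu_l)^{-1}|$. By (5), $\|\Delta\|_2\le6\epsilon^2\beta$. This controls the diagonal part of $z'Wz$.

For $l\ne l'$, let $A$ be the $2\times2$ Gram matrix of $g_l,g_{l'}$ with respect to $W_{ll'}$, and let $\rho_{ll'}^2=A_{12}^2/(A_{11}A_{22})\le1$. We have $EA_{12}^2\le\epsilon^6$, $A_{11}\ge\theta_l$ and $A_{22}\ge\theta_{l'}$. Therefore
$$E\rho_{ll'}^2\le4\epsilon^6+P(\theta_l<\tfrac12)+P(\theta_{l'}<\tfrac12)\le C\epsilon^4 .$$
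By Woodbury's formula, the corresponding block of $B$ is $\{A^{-1}+\operatorname{diag}(\nu_l,\nu_{l'})\}^{-1}$. The squared correlation of a positive definite $2\times2$ matrix is unchanged by inversion, and it is not increased by adding a nonnegative diagonal matrix. So $B_{ll'}^2\le\rho_{ll'}^2B_{ll}B_{l'l'}$.

Changing the sign of any $g_l$ leaves $W$ unchanged, so the variables $B_{ll'}$ with $l<l'$ are orthogonal. Hence
$$E\Big(\sum_{l\ne l'}v_lv_{l'}B_{ll'}\Big)^2=2\sum_{l\ne l'}v_l^2v_{l'}^2EB_{ll'}^2\le2\{C\epsilon^4\beta^2+2\beta E\Delta+E\Delta^2\}\le C\epsilon^2\beta^2.\qquad\square$$

### Localization

From now on $\kappa$ is regular. Put $\varphi_r(t)=\sum_l\log(1+t\lambda_l/r)$. Termwise calculation gives
$$\varphi_r'(t)=\frac{N(r/t)}t,\quad\varphi_r''(t)=-\frac{c(r/t)}{t^2},\quad rN(r)=\int_0^rc(s)\,ds,\quad1\le\frac{c(r/t)}{c(r)}\le t^2\ \ (t\ge1). \tag{6}$$
Also $c\le N$, and $c(r)\to\infty$ as $r\to0$. Define
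$$\chi_r(t)=\{\varphi_r(t)-\varphi_r(1)-(t-1)N(r)\}/c(r).$$
Then $\chi_r(1)=\chi_r'(1)=0$ and $\chi_r''(t)=-c(r/t)/\{t^2c(r)\}$. By (6), $\chi_r''$ is bounded and Lipschitz on compact subsets of $(0,\infty)$, uniformly in $r$.

We use standard facts on regular variation from Bingham, Goldie and Teugels (1987). By their Theorem 1.7.4, for $0\le\alpha<2$, a counting function $U$ is regularly varying at infinity with index $\alpha$ if and only if $y^2\int(y+z)^{-2}dU(z)$ is. Take $U(z)=\#\{l:1/\lambda_l\le z\}$ and $y=1/r$. Then
$$\kappa\text{ has order }\alpha\iff c(r/t)/c(r)\to t^\alpha\ \text{ as }r\to0,\text{ for all }t>0. \tag{7}$$
In that case Karamata's integral theorem, applied to the third formula in (6), gives
$$N(r/t)/N(r)\to t^\alpha,\qquad c(r)/N(r)\to1-\alpha,\qquad c_m=m^{1-o(1)}. \tag{8}$$
For $\alpha=1$ the last relation holds because $c$ and $N$ are both $r^{-1+o(1)}$. If $\alpha>0$, then Potter's bounds, together with $c(s)=O(s^{-2})$ at infinity, give
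$$c(r/t)\le Ct^{\alpha/2}c(r)\qquad(0<r,t\le1). \tag{9}$$

For a bounded function $g\ge0$, put $\Sigma_g=\int\Gamma(x)\otimes\Gamma(x)\,g(x)\,dx$ and
$$R_g(x,y)=\langle\Gamma(x),(\Sigma_g+r)^{-1}\Gamma(y)\rangle,\qquad F_r(g)=\log\det(I+\Sigma_g/r).$$
The functional $F_r$ is concave, with gradient $R_g(x,x)$. The kernel $R_g$ decreases in the positive definite order as $g$ increases. Call $g$ *admissible* if it is bounded away from zero, or if $\kappa$ has a positive order.

**Lemma 3** *Let $r\to0$.*

*(a) If $g$ is bounded away from zero, then $\int|R_g(x,x)-\varphi_r'(g(x))|\,dx=o(c(r))$.*

*(b) If $g$ is admissible, then $F_r(g)=\int\varphi_r(g)+o(c(r))$ and $\int R_g(x,x)g(x)\,dx=\int g\varphi_r'(g)+o(c(r))$.*

**Proof:** (a) For a constant $t>0$ we have $R_t(x,y)=\rho_t(x-y)$, where $\hat\rho_t(j)=a_j/(r+ta_j)$. Thus $\rho_t(0)=\varphi_r'(t)$ and $\int\rho_t^2=c(r/t)/t^2$.

Fix $e\in\mathbb Z^p$ and $\delta>0$. Regularity gives $|J_s\triangle(J_s+e)|\le\delta|J_s|+C_\delta$ for all $s>0$. With $w(s)=s^2/(r+ts)^2$,
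$$\sum_j\{\hat\rho_t(j+e)-\hat\rho_t(j)\}^2\le\sum_j|w(a_{j+e})-w(a_j)|=\int|J_s\triangle(J_s+e)|\,dw(s)\le\delta\int\rho_t^2+\frac{C_\delta}{t^2}.$$
By Parseval's identity, $\int\rho_t(z)^2|1-\exp(2\pi i\,e'z)|^2dz=o(c(r))$. So the mass of $\rho_t^2$ outside any neighbourhood of zero is $o(c(r))$. Since translation is continuous in $L^2$,
$$\iint\rho_t(x-y)^2\{g(x)-g(y)\}^2\,dx\,dy=o(c(r)). \tag{10}$$

Choose a function $t(x)$ with finitely many values in $[\inf g,\sup g]$ such that $|t(x)-g(x)|\le\delta$. The resolvent identity reads
$$R_g(x,x)-\varphi_r'(t(x))=\int\rho_{t(x)}(x-y)\{t(x)-g(y)\}R_g(y,x)\,dy.$$
As operators on $L^2$, $0\le R_g\le R_{\inf g}$, so $\iint R_g^2\le Cc(r)$. By the Cauchy–Schwarz inequality and (10), the left side of the identity has $L^1$ norm at most $\{C\delta+o(1)\}c(r)$. Finally $|\varphi_r'(t(x))-\varphi_r'(g(x))|\le C\delta c(r)$ by (6). Letting $\delta\to0$ proves (a). The same argument with $t\equiv1$ shows that the integral in (a) is at most $Cc(r)$, with $C$ depending only on the bounds of $g$.

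(b) Suppose first that $g$ is bounded away from zero. Integrate the derivative of $F_r$ along the segment from $1$ to $g$. Since $F_r(1)=\varphi_r(1)$, part (a) and dominated convergence give the first formula.

Now let $\kappa$ have order $\alpha>0$, and let $g\ge0$ be bounded. By concavity and the case just proved,
$$F_r(g)\le F_r(g+\delta)-\delta\int R_{g+\delta}(x,x)\,dx=\int\{\varphi_r(g+\delta)-\delta\varphi_r'(g+\delta)\}+o(c(r)).$$
The last integrand exceeds $\varphi_r(g)$ by
$$\int_0^\delta u|\varphi_r''(g+u)|\,du\le\int_0^\delta c(r/u)\frac{du}u\le C\delta^{\alpha/2}c(r),$$
because $|\varphi_r''|$ is decreasing and (9) holds. This proves the upper bound.

For the lower bound, let $L$ be the operator on $L^2$ that multiplies the Fourier basis vector $e_j$ by $r/a_j$. Then $\Sigma_g/r$ is unitarily equivalent to $L^{-1/2}gL^{-1/2}$. Let $L_P$ and $g_P$ be the compressions of $L$ and $g$ to a finite set $P$ of frequencies. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ for Hermitian matrices gives
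$$F_r(g)\ge\log\frac{|L_P+g_P|}{|L_P|}=\int_0^\infty\operatorname{tr}\big(e^{-sL_P}-e^{-s(L_P+g_P)}\big)\frac{ds}s\ge\sum_{j\in P}\int_0^\infty e^{-sr/a_j}\{1-\langle e_j,e^{-sg_P}e_j\rangle\}\frac{ds}s.$$
As $P$ increases to $\mathbb Z^p$, the inner product tends to $\int e^{-sg}$. Fatou's lemma then gives $F_r(g)\ge\int\varphi_r(g)$.

For the second formula, compare the functions $\theta\mapsto F_r(\theta g)$ and $\theta\mapsto\int\varphi_r(\theta g)$. They differ by $o(c(r))$ at each fixed $\theta>0$. The first is concave, and the second has second derivative $O(c(r))$ near $\theta=1$. Left and right difference quotients therefore show that their derivatives at 1 differ by $o(c(r))$. □

We now pass to centered quantities. Put $N_f(r)=\operatorname{tr}\Lambda_f(\Lambda_f+r)^{-1}=\int\beta_{f,r}f$.

**Lemma 4** *Let $f$ be an admissible density and let $r\to0$. Then*

*(a) $\int|\beta_{f,r}-\varphi_r'(f)|f=o(c(r))$;*

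*(b) $\int\{\varphi_r'(f+\delta)-\beta_{f,r}\}_+\,dx=o(c(r))$ for each $\delta>0$;*

*(c) $H_f(r)=\int\varphi_r(f)+\log r+o(c(r))$.*

**Proof:** We have $\Sigma_f=\Lambda_f+\bar\Gamma_f\otimes\bar\Gamma_f$. For $u\in\mathcal H_\kappa$, write $u(x)=\langle u,\Gamma(x)-\bar\Gamma_f\rangle+\langle u,\bar\Gamma_f\rangle$. The Cauchy–Schwarz inequality gives $u(x)^2\le\{1+\beta_{f,r}(x)\}\langle u,(\Sigma_f+r)u\rangle$. Hence
$$1+\beta_{f,r}(x)\ge R_f(x,x)\ge R_{f+\delta}(x,x),$$
and (b) follows from Lemma 3(a). For $f\in\mathcal F_+$ this also holds with $\delta=0$.

The same inequality and $\Lambda_f\le\Sigma_f$ give $N_f(r)\le\int R_f(x,x)f\le N_f(r)+1$. So $\int\{\beta_{f,r}-\varphi_r'(f)\}f=o(c(r))$ by Lemma 3(b). To prove (a) it remains to bound the negative part of this integrand. For $f\in\mathcal F_+$, use (b) with $\delta=0$. Otherwise use (b) together with
$$t\{\varphi_r'(t)-\varphi_r'(t+\delta)\}\le\frac{\delta}{t+\delta}\,c\Big(\frac r{t+\delta}\Big)\le C\delta^{\alpha/2}c(r)\qquad(0\le t\le\sup f,\ \delta\le1),$$
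and let $\delta\to0$.

Finally, $F_r(f)-H_f(r)=\log\{1+\langle\bar\Gamma_f,(\Lambda_f+r)^{-1}\bar\Gamma_f\rangle\}$. The inner product is at most $\lambda_1\int f^2/r$. It is at least $a_0/r$, because $\Lambda_f$ annihilates the constants. So the difference is $-\log r+O(1)$, and (c) follows from Lemma 3(b). □

We combine the lemmas as follows. Let $(u_l)$ be an orthonormal eigenbasis of $\Lambda_f$ with eigenvalues $\nu_l$, and put $g_l=(\langle h_i,u_l\rangle)_{i\le m}$. Then
$$M_f=\sum_l\nu_lg_lg_l',\qquad Z(x)-\bar Z_f=\sum_l\langle\Gamma(x)-\bar\Gamma_f,u_l\rangle g_l.$$
The operator $\Lambda_f$ has infinite rank, since $\mathcal H_\kappa$ contains all trigonometric polynomials. So Lemmas 1 and 2 apply.

Define $r_f$ and $r_f^*$ by $N_f(r_f)=m$ and $N_f(r_f^*)=m-m^{7/8}$. Both tend to zero. Since $\int D_ff=m$, Lemma 2 gives $E\int|D_f-\beta_{f,r_f^*}|f\le Cm^{7/8}$. For admissible $f$ and $r=r_f^*$, Lemma 4(a) now gives
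$$D_f\simeq\varphi_r'(f),\qquad D_f-m\simeq c(r)\Big\{\chi_r'(f)-\int f\chi_r'(f)\Big\}. \tag{11}$$
Here $\simeq$ means that the difference has expected $L^1(f)$ norm $O(m^{7/8})+o(c(r))$. The second relation follows from the first by subtracting means.

Next let $\Psi_f=\min_r\{H_f(r)+m\log r\}$, which is attained at $r_f$. Lemma 1 gives
$$E\big|\log|M_f|-\log m!-\Psi_f\big|\le C\log m. \tag{12}$$
By minimality, $\Psi_f-\Psi_{\mathbf 1}$ lies between the values of $H_f-H_{\mathbf 1}$ at $r_f$ and at $r_{\mathbf 1}$. By Lemma 4(c), therefore,
$$c(r_f)\Big\{\int\chi_{r_f}(f)+o(1)\Big\}\le\Psi_f-\Psi_{\mathbf 1}\le c(r_{\mathbf 1})\Big\{\int\chi_{r_{\mathbf 1}}(f)+o(1)\Big\}. \tag{13}$$

### Proofs of the main results

**Proof of Theorem 1:** Put $b_m=m+\log m!+\Psi_{\mathbf 1}$. By (8), the errors $m^{7/8}$ and $\log m$ are $o(c_m)$. The monotone functions $t\varphi_r'(t)/N(r)=N(r/t)/N(r)$ converge to $t^\alpha$ uniformly on the range of $f$. By Lemma 4(a), $N_f(r)\sim I_fN(r)$, and so
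$$N(r_f)\sim N(r_f^*)\sim m/I_f,\qquad N(r_{\mathbf 1})\sim m. \tag{14}$$
Note that $I_f=1$ when $\alpha$ is 0 or 1.

*The case $\alpha<1$.* Here $c_m\sim(1-\alpha)m$. By (11) and (14), $D_f/m\to f^{\alpha-1}/I_f$ in expected $L^1(f)$ norm. In view of (12), it remains to find the limit of $(\Psi_f-\Psi_{\mathbf 1})/m$.

If $\alpha=0$, then $\chi_r(t)\to\log t-t+1$ locally uniformly, and $c(r_f)\sim c(r_{\mathbf 1})\sim m$. By (13), the limit is $\int\log f$.

If $0<\alpha<1$, Karamata's theorem gives
$$\frac{\varphi_r(t)}{N(r)}=\int_0^t\frac{N(r/u)}{N(r)}\,\frac{du}{u}\to\frac{t^\alpha}\alpha$$
uniformly for bounded $t$. By (14), $r_f/r_{\mathbf 1}\to I_f^{1/\alpha}$, and both radii have logarithm $O(\log m)$. By Lemma 4(c), $H_f(r_f)$ and $H_{\mathbf 1}(r_{\mathbf 1})$ both equal $m/\alpha+o(m)$. So the limit is $\alpha^{-1}\log I_f$.

*The case $\alpha=1$.* By (14), the radii $r_f$, $r_f^*$ and $r_{\mathbf 1}$ are asymptotic to $r_m$, so the corresponding values of $c$ are asymptotic to $c_m$. We have $\chi_r''(t)\to-1/t$, and (9) gives $|\chi_r'(t)|\le Ct^{-1/2}$ for $t\le1$. Hence
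$$t\chi_r'(t)\to-t\log t,\qquad\chi_r(t)\to t-1-t\log t,$$
uniformly on bounded subsets of $[0,\infty)$. Now (11) and (13) give
$$\frac{D_f-m}{c_m}\to-\log f+\int f\log f,\qquad\frac{\Psi_f-\Psi_{\mathbf 1}}{c_m}\to-\int f\log f.$$
The two entropy terms cancel, leaving $-\log f$.

*The set $\{f=0\}$.* Here $\alpha>0$. Let $r=r_f^*$ and fix $\delta>0$. By Lemma 2, $D_f(x)\ge(1-m^{-1/16})\beta_{f,r}(x)$ with probability tending to one, uniformly in $x$. Also $\varphi_r'(\delta)=O(m)$ and $m^{15/16}=o(c_m)$. So Lemma 4(b) gives $D_f\ge\varphi_r'(\delta)-o(c_m)$ in measure on $\{f=0\}$. By the calculations above, $\{\varphi_r'(\delta)-m\}/c_m$ tends to $(\delta^{\alpha-1}/I_f-1)/(1-\alpha)$ if $\alpha<1$, and to $-\log\delta+\int f\log f$ if $\alpha=1$. Both limits tend to infinity as $\delta\to0$. □

**Proof of Corollary 2:** Take disjoint sets $A$ and $B$ of small measure $b$, and put
$$f_1=\frac{1-\epsilon-b}b1_A+\frac\epsilon b1_B+b,\qquad f_2=\frac{1-\epsilon}b1_B+\epsilon.$$
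The rule that chooses group 1 exactly on $A$ has error at most $(\epsilon+b+\epsilon b)/2\le\epsilon$.

Let $b\to0$. Since $f_2\ge\epsilon$, the function $T_\alpha(f_2,\cdot)$ stays bounded below. For $x\in B$ we have $f_1(x)^{\alpha-1}/I_{f_1}\le1/\{bf_1(x)\}\le1/\epsilon$. Moreover $\int\log f_1\to-\infty$, and $I_{f_1}\to0$ if $0<\alpha<1$. So $T_\alpha(f_1,\cdot)<T_\alpha(f_2,\cdot)$ on $B$ for small $b$. Fix such a $b$. By Theorem 1 the limiting rule assigns $B$ to group 1, and $B$ carries at least $1-\epsilon$ of the mass of group 2. □

To treat kernels without an order, call $s>0$ *good* if $c(s)\ge N(s)^{9/10}$. There are arbitrarily small good values. Indeed, if there were none, then $V(s)=sN(s)$ would satisfy $V'<(V/s)^{9/10}$ near zero, with $V(0+)=0$. Integrating $(V^{1/10})'$ would give $V(s)\le s$, which contradicts $N(s)\to\infty$.

Define
$$\xi_s(t)=\chi_s(t)-t\chi_s'(t)-(t-1),\qquad\text{so that}\qquad\xi_s'(t)=\frac{c(s/t)}{t\,c(s)}-1. \tag{15}$$
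Then $\xi_s(1)=\xi_s'(1)=0$, and $\xi_s'$ is locally Lipschitz, uniformly in $s$.

**Lemma 5** *Let the density $f$ take values in $[1/B,B]$, and let $\int|f-1|\le\epsilon$, where $\epsilon>0$ is small enough in terms of $B$. Let $s\to0$ through good values, and put $m=\lfloor N(s)\rfloor$. Then*
$$\frac{S_f(x)-S_{\mathbf 1}(x)}{c(s)}=\chi_s'(f(x))+\int\xi_s(f)+O\big(\epsilon|f(x)-1|+\epsilon^2\big)+o(1).$$
*The constant in $O(\cdot)$ depends only on $B$, and the last term tends to zero in measure.*

**Proof:** For $t\in[1/B,B]$ and $\lambda,r>0$,
$$\Big|\frac\lambda{r+t\lambda}-\frac\lambda{s+t\lambda}\Big|\le B^2\Big|\frac\lambda{r+\lambda}-\frac\lambda{s+\lambda}\Big|.$$
Each fraction on the left is at most $B$, and the sign of the difference on the right does not depend on $\lambda$. Summing differences of squares over $\lambda=\lambda_l$ gives
$$|\varphi_r''(t)-\varphi_s''(t)|\le2B^3|N(r)-N(s)|,\qquad|c(r)-c(s)|\le2|N(r)-N(s)|. \tag{16}$$

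Let $r$ be any of $r_f$, $r_f^*$, $r_{\mathbf 1}$, $r_{\mathbf 1}^*$. By Lemma 4(a), $N_f(r)=N(r)+c(r)\{\int f\chi_r'(f)+o(1)\}$, and the integral is $O(\epsilon)$. The same holds for $\mathbf 1$. Hence, for small $s$,
$$|N(r)-N(s)|\le C\epsilon c(r)+m^{7/8}+1.$$
Since $s$ is good, $m^{7/8}=o(c(s))$. For small $\epsilon$, the second inequality in (16) then gives $|N(r)-N(s)|\le C\epsilon c(s)$, and in particular $c(r)\le2c(s)$.

Integrate the first inequality in (16) from 1. This shows that $c(r)\chi_r(t)$ and $c(r)\chi_r'(t)$ differ from $c(s)\chi_s(t)$ and $c(s)\chi_s'(t)$ by at most $C\epsilon|t-1|c(s)$. Substitute these estimates in (11)–(13), for both $f$ and $\mathbf 1$, and use $\int\{\chi_s(f)-f\chi_s'(f)\}=\int\xi_s(f)$. □

**Proof of Theorem 3:** Assume (1). By Theorem 1, $(S_{f_i}-b_m)/c_m\to-\log f_i\in(-\infty,\infty]$ in measure for each $i$. So, with probability tending to one, the selected group maximizes $f_i$ at the test input. This proves (2), and (2) clearly implies (3).

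Assume (3), and fix $t>1$. Take disjoint sets $A$, $A_+$, $A_-$ of measures $\epsilon$, $\frac14$, $\frac14$. Define a density by
$$f=t\ \text{ on }A,\qquad f=1\pm\epsilon^2\ \text{ on }A_\pm,\qquad f=1-\frac{\epsilon(t-1)}{1/2-\epsilon}\ \text{ elsewhere}. \tag{17}$$
Then $\int|f-1|=O(\epsilon)$, and $f-1=O(\epsilon)$ off $A$. By Lemma 5, on $A_+\cup A_-$,
$$(S_f-S_{\mathbf 1})/c(s)=\epsilon\,\xi_s(t)+O(\epsilon^2)+o(1),$$
with a constant depending only on $t$.

Suppose that $\xi_s(t)$ stays away from zero along a sequence of good values tending to zero. We may assume that its sign is constant. For small fixed $\epsilon$, the rule then makes the same decision on $A_+$ and $A_-$ in the limit. The Bayes classifier makes opposite decisions on these sets, so the excess error has lower limit at least $\epsilon^2/8$ along the sequence. This contradicts (3).

Hence $\xi_s(t)\to0$ through good values, for every $t>1$. Since the $\xi_s'$ are uniformly locally Lipschitz, they also tend to zero, locally uniformly on $[1,\infty)$. By (15),
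$$c(s/t)/c(s)\to t\quad\text{locally uniformly in }t\ge1,\text{ as }s\to0\text{ through good values}. \tag{18}$$

Thus every sufficiently small good $s$ satisfies $c(s/t)\ge t^{9/10}c(s)$ for $2\le t\le4$. Since $N(s/t)\le tN(s)$, every point of $[s/4,s/2]$ is then good. Starting from one sufficiently small good $s$, induction shows that every point of $(0,s/2]$ is good. So (18) holds without restriction on $s$, and (7) gives (1). □

**Proof of Corollary 4:** Suppose that $\sum_ja_j(1-\cos2\pi j'z)\le C\|z\|^\gamma$. Averaging over $z\in[-1/T,1/T]^p$ gives $\sum_{\|j\|_\infty\ge T}a_j\le CT^{-\gamma}$. Therefore $l\lambda_{2l}\le\sum_{l'>l}\lambda_{l'}=O(l^{-\gamma/p})$. So $l\lambda_l$ is not slowly varying, and Theorem 3 applies. □

**Proof of Theorem 5:** (1) Let $q_1>q_2$ and $f_1=\mathbf 1$. Let $f_2=1\pm\epsilon$ on two halves of $\mathcal X$, with $\epsilon$ small and $q_2(1+\epsilon)<q_1$. The Bayes classifier always chooses group 1. Along good values, Lemma 5 gives
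$$(S_{f_2}-S_{f_1})/c(s)=\mp\epsilon+O(\epsilon^2)+o(1).$$
Since $c(s)\to\infty$, the prior term in (2) is negligible, and in the limit one half of $\mathcal X$ is assigned to group 2.

(2) Fix a group $i$, write $f=f_i$, and let $\nu_1\ge\nu_2\ge\cdots$ be the positive eigenvalues of $\Lambda_f$. We first bound $M_f$ from below. Put $Q=m^3$ and $\tau=\sum_{l>Q}\nu_l$, and choose $r$ with $N_f(r)=2Q$. Since $N_f(r)\sim N(r)=r^{-1+o(1)}$, we have $r=Q^{-1+o(1)}$. The inequality $N_f(r)\le Q+\tau/r$ then gives $\tau\ge Qr=m^{-o(1)}$. Moreover,
$$E\Big\|\sum_{l>Q}\nu_l(g_lg_l'-I)\Big\|_{HS}^2=m(m+1)\sum_{l>Q}\nu_l^2\le C/m.$$
So $M_f\ge\frac12\tau I$ with probability tending to one.

Put $Y(x)=\big(1,\ (Z(x)-\bar Z_f)'M_f^{-1/2}\big)'$. Given the directions and the labels, the $n_i$ training vectors $Y(X_j)$ of this group are independent, with second moment matrix $I_{m+1}$. Let $\hat G$ be their empirical second moment matrix. By Theorem 5.45 of Vershynin (2012), conditionally,
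$$E\|\hat G^{1/2}-I\|\le C\Big\{\frac{\log(m+1)}{n_i}\,E\max_j\|Y(X_j)\|^2\Big\}^{1/2}.$$
Given the inputs, each $\|Z(X_j)-\bar Z_f\|^2$ is a $\chi^2_m$ variable multiplied by a number at most $4\kappa(0,0)$. So the maximum of these variables has expectation at most $C(m+\log n)$. It follows that $\zeta=\|\hat G-I\|=O_P(n^{-\delta/3})$, and hence $m\zeta=o_P(c_m)$.

Write $\hat D$ and $\hat M$ for the sample versions of $D_f$ and $M_f$. The Schur complement formulas give
$$1+\hat D=Y'\hat G^{-1}Y,\qquad1+D_f=Y'Y,\qquad|\hat M|/|M_f|=|\hat G|.$$
Thus $1+\hat D=\{1+O(\zeta)\}(1+D_f)$ uniformly in $x$, and the log-determinants differ by $O(m\zeta)$. By the limits found in the proof of Theorem 1, $\{\hat S_i(X)-b_m\}/c_m\to-\log f_i(X)\in(-\infty,\infty]$ in probability. Both assertions follow. □

**Proof of Theorem 6:** (1) Take the pair $(\mathbf 1,f)$, with $f$ as in (17) and $t=2$. By Lemma 4, the difference of the two ridge scores, divided by $c(r)$, equals $\chi_r'(f(x))+\int\chi_r(f)+o(1)$ in measure. On $A_+\cup A_-$ this is $\epsilon\chi_r(2)+O(\epsilon^2)+o(1)$. By (6), $\chi_r''(t)\le-t^{-2}$ for $t\ge1$, so $\chi_r(2)\le\log2-1<0$. For small $\epsilon$, both sets are therefore assigned to $f$ in the limit, which is wrong on $A_-$.

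(2) Take $f_1$ as in (17) with $t=3/2$, and $f_2=2-f_1$. The pooled density is uniform. For small $s$, its leading $|J_s|-1$ principal components, together with the constant, span the trigonometric polynomials with frequencies in $J_s$.

Replace $\Gamma(x)$ by the vector of values of an $L^2$-orthonormal basis of this space. By the Schur complement formulas, the quadratic score is $\Gamma(x)'\Sigma_f^{-1}\Gamma(x)+\log|\Sigma_f|$, up to a constant common to both groups. For functions bounded away from zero, the proof of Lemma 3 applies with $r=0$, $F(g)=\log|\Sigma_g|$, $\hat\rho_t=t^{-1}1_{J_s}$, $\varphi(t)=|J_s|\log t$ and $c=|J_s|$. So this score, divided by $|J_s|$, tends in measure to $1/f+\int\log f$. On $A_+\cup A_-$ the two limits differ by $\epsilon(\log3-1)+O(\epsilon^2)$. For small $\epsilon$, the same decision is again made on both sets. □

**Proof of Remark 1:** We use the smooth periodization of Bachmayr, Cohen and Migliorati (2018). Let $\eta$ be smooth, even, compactly supported and equal to one near zero. The Fourier transform of $\kappa_o(z)\eta(z/T)$ is $\int\hat\kappa_o(\omega-y/T)\hat\eta(y)\,dy$.

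In both examples $\|\nabla\log\hat\kappa_o(\omega)\|\le C/(1+\|\omega\|)$. So the ratio $\hat\kappa_o(\omega-y)/\hat\kappa_o(\omega)$ lies between $(1+\|y\|)^{-2C}$ and $(1+\|y\|)^{2C}$, and it tends to one as $\|\omega\|\to\infty$. By dominated convergence, for large $T$ the transform is everywhere positive and asymptotic to $\hat\kappa_o$. Periodize with a large period and rescale. In the proof of Corollary 2, for $\alpha>0$, the constant terms of $f_1$ and $f_2$ may be spread over a fixed cube containing $A$ and $B$. □

**Proof of Remark 2:** Lemmas 1 and 2 have absolute constants. For $f\in\mathcal F_+$, the estimates in Lemmas 3 and 4 depend on the kernel only through $C_\delta$, $a_0$, $\lambda_1$ and the divergence of $c(r)$. Here the sets $J_s$ are balls and $a_0=\lambda_1=1$, so these estimates are uniform in $\sigma\le1$. Counting lattice points gives $N(r)\sim c(r)\sim C\sigma^{-p}\{\log(1/r)\}^{p/2}$ as $r\to0$, uniformly in $\sigma\le1$. Since $N(r)$ and $N_f(r)$ are at most $C\sigma^{-p}/r$, the condition $m\sigma_m^p\to\infty$ forces all the radii to zero. The proof of Theorem 1 for $\alpha=0$ now applies unchanged. □

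## References

Bach, F. (2022). Information theory with kernel methods. arXiv:2202.08545.

Bachmayr, M., Cohen, A. and Migliorati, G. (2018). Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients. *J. Fourier Anal. Appl.*, 24, 621–649.

Bernardo, J.M. (1979). Expected information as expected utility. *Ann. Statist.*, 7, 686–690.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

Darroch, J.N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1317–1321.

Dawid, A.P. and Sebastiani, P. (1999). Coherent dispersion criteria for optimal experimental design. *Ann. Statist.*, 27, 65–81.

Dereziński, M., Liang, F., Liao, Z. and Mahoney, M.W. (2020). Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

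Huang, S.Y., Hwang, C.R. and Lin, M.H. (2005). Kernel Fisher's discriminant analysis in Gaussian reproducing kernel Hilbert space. Manuscript, Academia Sinica, Taipei.

Jacot, A., Şimşek, B., Spadaro, F., Hongler, C. and Gabriel, F. (2020). Implicit regularization of random feature models. *Proc. 37th International Conference on Machine Learning*.

Lasserre, J.B. (2022). On the Christoffel function and classification in data analysis. arXiv:2203.14571.

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R.G. and Tibshirani, R.J. (2022). Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. *Advances in Neural Information Processing Systems*, 31.

Pękalska, E. and Haasdonk, B. (2009). Kernel discriminant analysis for positive definite and indefinite kernels. *IEEE Trans. Pattern Anal. Mach. Intell.*, 31, 1017–1032.

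Santoro, L.V. and Panaretos, V.M. (2025). Likelihood ratio tests by kernel Gaussian embedding. arXiv:2508.07982.

Santoro, L.V., Waghmare, K.G. and Panaretos, V.M. (2025). Kernel embeddings and the separation of measure phenomenon. arXiv:2505.04613.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In Eldar, Y. and Kutyniok, G., eds, *Compressed Sensing*, 210–268. Cambridge University Press.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.*, 109, 278–295.
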